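\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Adv}{Adv}

\title{One monomial shows that robustness can require non-linear features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier can be perfectly accurate on data that no linear classifier labels robustly. To support their explanation of catastrophic overfitting, \citet{ortiz2023} gave a theorem that makes this precise: some linearly learnable problems have no robust linear solution, yet can be efficiently and robustly learned by a degree-$k$ classifier that still uses the linear feature. Their proof analyzes a piecewise classifier case by case, and relies on VC bounds, Gaussian elimination and a lower bound on approximating parity. In this work, we give a short proof that needs none of these. We add a slowly varying monomial of degree $k$ to a coordinate that encodes the label, and the robust classifier subtracts it again. This classifier has adversarial error zero. The same proof shows that every classifier with this property has degree at least $k$ and depends on the linear feature.
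\end{abstract}

\section{Introduction}\label{sec:introduction}

Accurate classifiers are often fooled by small perturbations of their input~\citep{szegedy2014}. One explanation is that the easiest predictive features are fragile, so that a robust model has to learn harder ones too. \citet{ortiz2023} used this view to explain catastrophic overfitting, the sudden loss of robustness during single-step adversarial training. The theorem in their Appendix~B supplies the theoretical support. It gives learning problems on which a linear feature suffices for accuracy, while robustness is reached by combining it with a feature of degree $k$.

The proof, however, has many parts. Its classifier switches between a threshold and a parity of rounded coordinates, so one must estimate where to switch and follow the adversary across the switching points. The degree of this classifier and the failure of linear ones are then treated by separate arguments. We avoid this work through one observation:

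\emph{If the non-linear feature enters the data as additive interference on the linear one, a robust classifier only has to subtract it.}

Our contributions are:
\begin{enumerate}[label=(\roman*)]
\item We prove the theorem without invoking any outside result. A single identity defines the data, the robust classifier and the learning algorithm, and a single inequality gives robustness.
\item We obtain sharper conclusions at no extra cost. The learned classifier is the sign of an explicit polynomial of degree $k$, its adversarial error is zero, and the lower bound covers every degree below $k$.
\end{enumerate}

\paragraph{Outline} \Cref{sec:prelim} fixes the definitions and reviews earlier constructions. \Cref{sec:main} contains the theorem and its complete proof. \Cref{sec:hidden}, which the theorem does not need, shows that the argument also tolerates noise and an unknown monomial.

\section{Preliminaries and related work}\label{sec:prelim}

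We write inputs as $\x=(x_0,\z)\in\R\times\R^p$ and labels as $y\in\{-1,+1\}$. The clean and adversarial errors of a classifier $f$ on a distribution $\D$ are
\[
\Err(f;\D)=\Pr_{(\x,y)\sim\D}[f(\x)\neq y],\qquad
\Adv_\epsilon(f;\D)=\Pr_{(\x,y)\sim\D}\big[\exists\,\x':\ \|\x'-\x\|_\infty\leq\epsilon,\ f(\x')\neq y\big].
\]
Let $\sign(t)=+1$ for $t>0$ and $\sign(t)=-1$ otherwise. The \emph{degree} of $f$ is the least degree of a real polynomial $Q$ with $f=\sign Q$ on $\R^{p+1}$. A classifier is \emph{$k$-non-linear} if its degree is $k$, and \emph{linear} if its degree is at most one.

Consider a family of distributions, each labelled by a member of a concept class $\cH$. An algorithm \emph{PAC learns} $\cH$ on this family if, for every $\D$ in the family and all $\alpha,\eta\in(0,1)$, it uses $\mathrm{poly}(p,1/\alpha,1/\eta)$ independent examples and returns $f$ with $\Err(f;\D)\leq\alpha$ with probability at least $1-\eta$. It \emph{robustly learns} $\cH$ if the same holds for $\Adv_\epsilon$. It is \emph{efficient} if it uses polynomially many arithmetic operations and comparisons.

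Several constructions separate accuracy from robustness. \citet{bubeck2018} and \citet{nakkiran2019} attach to a hard problem a coordinate that reveals the label but that the adversary can erase. We borrow this device. In those examples, however, a robust classifier can discard the easy coordinate. \citet{nakkiran2019} and \citet{sanyal2021} also give problems on which accurate linear classifiers are fragile and a classifier based on rounding is robust, without prescribing its degree. \citet{li2022} push points onto a separating hyperplane, as we will, and use a counting argument to bound the size of robust networks from below.

The closest work is that of \citet{ortiz2023}, from whom we take the idea of letting a parity decide how far a point lies from a threshold $\rho$. They describe their first coordinate by four intervals. If the label $y$ and the parity $\hat y$ are written as signs, that description is equivalent to $x_0=\rho-\epsilon\hat y+\frac32\epsilon y+\xi$, with $\xi$ uniform on $[-\epsilon/2,\epsilon/2]$. Subtracting $\rho-\epsilon\hat y$ leaves a margin of exactly $\epsilon$, with no room for further error. As the theorem only asserts that suitable distributions exist, we keep the additive form and choose scales that leave enough room to replace the rounded parity by a monomial.

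Two classical arguments appear in our proof, and we give both in full. One is the cancellation showing that parity has full degree, a fact due to \citet{minsky1969} and made quantitative by \citet{aspnes1994}. The other is the leave-one-out argument \citep[see, e.g.,][]{haussler1994}.

\section{Subtracting a monomial gives robustness}\label{sec:main}

We now state the result of \citet[Appendix~B]{ortiz2023}. The quantitative claims in its last paragraph are our additions.

\begin{theorem}\label{thm:main}
Let $2\leq k\leq p$ be integers and let $0<\epsilon<1/2$. There are a concept class $\cH$ on $\R^{p+1}$ and a family $\D_k$ of distributions labelled by members of $\cH$ with the following properties.
\begin{enumerate}
\item Linear classifiers suffice to PAC learn $\cH$, on $\D_k$ and even under arbitrary input distributions. No algorithm that returns linear classifiers robustly learns $\cH$ on $\D_k$.
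\item An efficient algorithm robustly learns $\cH$ on $\D_k$. Its output is $k$-non-linear and uses the feature on which the accurate linear classifier is based.
\end{enumerate}
Moreover, on every $\D\in\D_k$, this output has adversarial error $0$, every classifier of degree $d<k$ has adversarial error at least $2^{-d-2}$, and every classifier that ignores the linear feature has clean error $1/2$.
\end{theorem}

\begin{proof}
Let $\cH$ consist of the thresholds $h_\rho(\x)=\sign(x_0-\rho)$ with $\rho\in\R$, and put
\[
\beta=1+\frac{\epsilon}{2},\qquad C=\{-2k,2k\}^p,\qquad q(\z)=\prod_{i=1}^k\frac{z_i}{2k}.
\]
Note that $q=\pm1$ on $C$.

\paragraph{Sampling the data} Draw $\z\in C$ and $y\in\{-1,+1\}$ uniformly and independently, and set
\begin{equation}\label{eq:data}
x_0=\rho+q(\z)+\beta y.
\end{equation}
Call this distribution $\D^\rho$, and let $\D_k=\{\D^\rho:\rho\in\R\}$.

\paragraph{Accurate linear solution} Since $y(x_0-\rho)\geq\beta-1>0$, the concept $h_\rho$ labels $\D^\rho$. Solving \eqref{eq:data} on a single example gives $\rho$ exactly, in $O(k)$ operations.

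Under an arbitrary input distribution, place the threshold at the largest $x_0$ of a negative training example, or predict $+1$ everywhere if there is none. A test point is then misclassified only if it is negative and its $x_0$ strictly exceeds that of every other negative point drawn. At most one of $m$ training points and one test point has this property. By symmetry the expected error is at most $1/(m+1)$, so $m\geq1/(\alpha\eta)$ suffices by Markov's inequality.

\paragraph{Robust polynomial solution} Having read $\rho$ from one example of $\D^\rho$, the robust learner returns
\[
g_\rho(\x)=\sign\big(x_0-\rho-q(\z)\big).
\]
By \eqref{eq:data}, the argument of the sign equals $\beta y$ on the data. An attack $(x_0,\z)\mapsto(x_0',\z')$ moves $x_0$ by less than $1/2$, and moves each of the $k$ factors $z_i/(2k)=\pm1$ by at most $1/(4k)$. Expanding the product gives
\begin{equation}\label{eq:slow}
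|q(\z')-q(\z)|\leq\Big(1+\frac1{4k}\Big)^k-1\leq e^{1/4}-1<\frac12.
\end{equation}
The argument therefore moves by less than $1<\beta$ and keeps its sign. Hence $\Adv_\epsilon(g_\rho;\D^\rho)=0$.

\paragraph{Lower degrees are not robust} Let $f=\sign Q$ with $\deg Q\leq d<k$. Given any $\z$, the label is $y=-q(\z)$ with probability $1/2$. In that event $|x_0-\rho|=\epsilon/2$, and the adversary can move the input to $(\rho,\z)$. Thus
\begin{equation}\label{eq:attack}
\Adv_\epsilon(f;\D^\rho)\geq\tfrac12\Pr_{\z\in C}\big[f(\rho,\z)=q(\z)\big].
\end{equation}
Partition $C$ into subcubes $B$ on which only $z_1,\dots,z_{d+1}$ vary. Each monomial of $Q(\rho,\z)$ omits one of these $d+1$ variables, and flipping that variable negates $q$ while preserving the monomial. Therefore
\[
\sum_{\z\in B}q(\z)\,Q(\rho,\z)=0.
\]
If $f(\rho,\z)=-q(\z)$ held throughout $B$, all terms of this sum would be non-positive and those with $q(\z)=-1$ would be negative, which is impossible. So $f(\rho,\z)=q(\z)$ for at least one of the $2^{d+1}$ points of each $B$, and \eqref{eq:attack} gives $\Adv_\epsilon(f;\D^\rho)\geq2^{-d-2}$. In particular, every linear classifier has adversarial error at least $1/8$, however it was learned.

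\paragraph{The robust solution needs both features} The degree of $g_\rho$ is at most $k$ by its formula, and at least $k$ by the bound just proved. Finally, $y$ is uniform and independent of $\z$, so a classifier that ignores $x_0$ has clean error $1/2$. Hence $g_\rho$ relies on $x_0$, the feature used by $h_\rho$.
\end{proof}

\paragraph{Range of the parameters} The original statement asks for $k<p$ and $\epsilon<1/2$, and leaves $\epsilon>0$ and $k\geq2$ implicit. At $\epsilon=0$ the two halves of item~1 contradict each other. At $k=1$ item~2 gives the robust linear learner that item~1 forbids, and the original proof also uses $k>1$. One could make sense of $k=1$ by allowing the failure in item~1 to occur on distributions outside $\D_k$. Our proof covers that reading too: all the other claims hold for $\D_1$ as written, and $\D_2$ supplies the failure for the same class $\cH$ whenever $p\geq2$.

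\section{The monomial can be hidden}\label{sec:hidden}

Does the proof depend on the learner knowing $q$ and seeing noiseless data? The theorem allows both, but in the construction of \citet{ortiz2023} the parity is unknown and the first coordinate is continuous. Both properties can be restored by bringing back their Gaussian elimination step.

For $S\subseteq\{1,\dots,p\}$ with $|S|=k$, let $q_S(\z)=\prod_{i\in S}(z_i/(2k))$. Draw $\z$ and $y$ as before, and replace \eqref{eq:data} by
\begin{equation}\label{eq:noisy}
x_0=\rho+q_S(\z)+\beta y+\xi,
\end{equation}
where $\xi$ is any random variable with $|\xi|\leq\epsilon/4$. The learner is not told $\rho$, $S$ or the law of $\xi$.

\begin{proposition}
\Cref{thm:main} also holds for the family of all distributions \eqref{eq:noisy}, with a robust learner that uses $1+p+\lceil\log_2(1/\eta)\rceil$ examples and succeeds with probability at least $1-\eta$.
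\end{proposition}

\begin{proof}
We have $y(x_0-\rho)\geq\epsilon/4$, so $h_\rho$ still labels the data. When $y=-q_S(\z)$ we have $|x_0-\rho|\leq3\epsilon/4$, so \eqref{eq:attack} holds with $q_S$ in place of $q$. After renaming coordinates, both lower bounds follow as before. It remains to give the robust learner.

Draw examples indexed by $j=0,\dots,m$, where $m=p+\lceil\log_2(1/\eta)\rceil$, and compute
\[
u^{(j)}=x_0^{(j)}-\beta y^{(j)}=\rho+q_S(\z^{(j)})+\xi^{(j)}.
\]
Then $|u^{(j)}-u^{(0)}|<1$ exactly when $\z^{(j)}$ and $\z^{(0)}$ differ in an even number of positions of $S$. For $j=1,\dots,m$, this gives linear equations over $\mathbb F_2$ for the indicator vector of $S$, with independent uniform coefficient vectors. Any other vector satisfies all of them with probability $2^{-m}$. Gaussian elimination therefore finds $S$ with probability at least $1-2^{p-m}\geq1-\eta$.

Set $\hat\rho=u^{(0)}-q_S(\z^{(0)})=\rho+\xi^{(0)}$ and return $\sign(x_0-\hat\rho-q_S(\z))$. On the data,
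\[
y\big(x_0-\hat\rho-q_S(\z)\big)=\beta+y\big(\xi-\xi^{(0)}\big)\geq\beta-\epsilon/2=1.
\]
By \eqref{eq:slow} and $\epsilon<1/2$, an attack changes this quantity by less than $1$, so the adversarial error is zero.
\end{proof}

\section{Concluding remarks}

We have derived the theorem of \citet{ortiz2023} from the identity $x_0=\rho+q(\z)+\beta y$. The signal $\beta y$ is slightly stronger than the interference $q(\z)$, which is enough for accuracy but not for robustness. A robust classifier has to compensate for the interference, and this takes degree $k$. The identity has the same form as the feature injection used in their experiments, so the proof also gives a minimal example of the feature interaction they describe. Like the original theorem, it concerns which classifiers are robust and makes no claim about the dynamics of adversarial training.

\end{document}
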